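\documentclass{article}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Split}{\textsf{Split}}
\newcommand{\cut}[1]{\|#1\|_{\square}}

\title{Estimating the accuracy of any clustering algorithm\\ from one sparse network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a clustering of a network is measured against the true communities, and is therefore regarded as unavailable outside simulations. We show that it can be estimated from the network alone. The network is an inhomogeneous random graph of bounded average degree, with an unknown kernel that is arbitrary apart from a moment condition. We assume no low rank, eigen gap, minimum degree or identifiability, and the clustering algorithm is an arbitrary black box. From $O(\log n)$ further runs of the algorithm on slightly edited graphs, we estimate, to any fixed precision, the mutual information between the latent structure and the clustering returned on the observed graph. This is possible even though neither the kernel nor the communities can be estimated consistently in this class. For block models we determine exactly which continuous functions of the confusion matrix are estimable. One consequence is that the oracle choice of the regularization parameter in spectral clustering, the benchmark of \citet{jy}, can be matched without labels. The main tool is an edit that splits a node into several nodes with a common latent variable, while leaving the law of the graph almost unchanged.
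\end{abstract}

\section{Introduction}

A community detection algorithm returns a partition whether or not it has found anything. In a sparse network it is hard to tell which has happened. Graphs with no communities have partitions of large modularity, and in graphs with communities even the best method misplaces a positive fraction of the nodes. Methods are therefore compared on simulated or annotated data, where the output can be scored against the truth, usually by mutual information.

The difficulty is clearly visible in the study of regularized spectral clustering by \citet{jy}. The accuracy of that method depends strongly on a regularization parameter $\tau$. Joseph and Yu would like to use the value with the highest accuracy, which they call the oracle choice. Since the accuracy is unobserved, they minimize \textit{DKest}, an estimated perturbation bound obtained by fitting a block model. On a network of political blogs this classifies 81\% of the nodes correctly, against 95\% for the oracle. They attribute the gap to the poor fit of the block model, and close it by fitting a different model.

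This raises a question that goes well beyond the choice of $\tau$. Can the accuracy itself be estimated, with no labels and no fitted model? We show that for sparse networks it can. There are three contributions.

\begin{enumerate}[(a)]
\item We show that a sparse network can supply its own validation data. Dividing the neighbors of a node among $r$ nodes creates \textit{twins}, which are known to share a latent variable. No algorithm can detect the edit, and after reweighting the twins behave like $r$ random members of one community. This is Theorem \ref{thm:split} in Section \ref{sec:split}.

\item We estimate the accuracy of the clustering that an arbitrary algorithm returns on the \textit{observed, unedited} graph. The algorithm need not be stable, and its accuracy need not concentrate. The kernel generating the graph may have infinite rank and heavy-tailed degrees. This is our main result, Theorem \ref{thm:main} in Section \ref{sec:main}.

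\item We deduce that the oracle choice among polynomially many clusterings can be matched. For block models, we show that the confusion matrix is estimable up to merging communities that the clustering treats identically, and that nothing more is estimable. These results are in Section \ref{sec:tau}.
\end{enumerate}

The step from (a) to (b) uses the fact that the edit preserves the law of the graph. Repeating it gives a nearly stationary sequence of graphs with nearly the same latent variables. The twins let us score the output on every graph of the sequence except the first, which is the one we care about. A potential argument shows that most of these scores can be predicted from the later ones. By stationarity, the missing score can be predicted too.

The next subsection reviews earlier work. Section \ref{sec:model} sets up the model, Sections \ref{sec:split} to \ref{sec:tau} give the results, and Section \ref{sec:discuss} discusses their limits. The longer proofs are in the appendices.

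\subsection{Regularized spectral clustering and its validation}

Let $A$ be the adjacency matrix of a graph on $n$ nodes, and $D$ its diagonal matrix of degrees. The algorithm RSC-$\tau$ of \citet{amini} applies $K$-means to the leading eigenvectors of
$$L_\tau=(D+\tau I)^{-1/2}\Big(A+\frac{\tau}{n}\one\one'\Big)(D+\tau I)^{-1/2}.$$
Since \cite{jy}, the concentration of $L_\tau$ has been established at bounded degree \cite{llv}, and choices of $\tau$ tailored to degree-corrected block models have been proposed \cite{dct}. These analyses do not determine the accuracy attained on a given graph.

General tuning methods mostly hold out data. Network cross-validation \cite{chenlei,llz} has guarantees for choosing the number of blocks or the rank, and is applied empirically to $\tau$ in \cite{llz}. The trace criterion of \citet{fan} selects a consistent clustering in assortative block models with degrees of order at least $\log n$, provided that a consistent candidate exists. \citet{ancell} split a network to make inferences about the connectivity between estimated communities. \citet{ding} use held-out edges to turn a recovery algorithm into a test in the symmetric block model. Held-out edges measure how well a clustering predicts edges, and converting this into accuracy requires knowledge of the model. We know of no earlier consistent estimate of accuracy in the generality considered here.

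Several of our ingredients have precedents. Conditionally independent views are used to estimate error rates without labels in \cite{dawid,steinhardt}. There the views are given, whereas we have to manufacture them. Our signed weights extrapolate a Poisson sample, as in the estimation of unseen species \cite{good,osw}. Undetectable enlargement of a sample is studied in \cite{axelrod}. The update in Section \ref{sec:main} is the energy increment of weak regularity and boosting \cite{fk,ttv}, stopped at a random time as in online-to-batch conversion \cite{ccg}.

\section{The Inhomogeneous Random Graph Model}\label{sec:model}

Let $(\cX,\pi)$ be a standard probability space and $W:\cX^2\to[0,n]$ a symmetric measurable kernel. The nodes have independent latent variables $z_1,\ldots,z_n$ with law $\pi$. Given these, the entries $A_{ij}$, $i<j$, are independent, with
$$P(A_{ij}=1\mid z)=W(z_i,z_j)/n .$$
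This is the model of \citet{bjr}. We write $\PP$ for the law of $(z,A)$. Our only assumption is that, for fixed $p\in(1,2]$ and $d\ge 1$,
\begin{equation}
\|W\|_{L^p(\pi\times\pi)}\le d. \label{eq:moment}
\end{equation}
The space and the kernel may change with $n$. Our procedures use neither of them, nor $p$ and $d$.

The stochastic block model (SBM) is the case of finite $\cX$. Degree-corrected models with power-law degrees of any exponent above two, mixed membership models and all bounded kernels are also included. Consistent recovery of the communities is impossible in this class, because of the nodes of small degree. Consistent estimation of $W$ is impossible as well, already with two blocks \cite{mns}.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $\ell=\lceil\log n\rceil$. An integer $r\ge2$ is fixed. For functions on $[n]^r$ let $\langle f,g\rangle=n^{-r}\sum_u f(u)g(u)$, with norm $\|\cdot\|$. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. The cut norm of a kernel is
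$$\cut{\Delta}=\sup_{|g|,|h|\le1}\Big|\iint \Delta(x,x')g(x)h(x')\,d\pi(x)\,d\pi(x')\Big|.$$
Limits are taken as $n\to\infty$ along arbitrary sequences of kernels satisfying \eqref{eq:moment} and arbitrary sequences of algorithms. They are therefore uniform in both.

\subsection{The true communities}

A non-random partition $\cP=\{\cX_1,\ldots,\cX_K\}$ of $\cX$ defines communities $C_a=\{i:z_i\in\cX_a\}$, of sizes $n_a$. Put $\pi_a=\pi(\cX_a)$, and let $W_\cP$ be obtained by averaging $W$ over each $\cX_a\times\cX_b$.

\begin{definition}
A sequence of partitions is \textit{adequate} if $K=n^{o(1)}$ and $\cut{W-W_\cP}\to0$.
\end{definition}

In an SBM with a bounded number of blocks, the blocks form an adequate partition. In fact every kernel has one. The weak regularity lemma \cite{fk} states that a kernel with values in $[0,1]$ has a partition with $2^{O(1/\delta^2)}$ cells and $\cut{W-W_\cP}\le\delta$. By \eqref{eq:moment}, truncating $W$ at height $h$ changes it by at most $d^ph^{1-p}$ in $L^1$. Hence for each $\delta>0$ there is a partition with
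\begin{equation}
K\le K(\delta,d,p)\quad\text{and}\quad\cut{W-W_\cP}\le\delta. \label{eq:fk}
\end{equation}
Averaging contracts the cut norm, so refining a partition at most doubles $\cut{W-W_\cP}$. Thus every partition with $n^{o(1)}$ cells has an adequate refinement. It will follow from our results that all adequate partitions give asymptotically the same mutual information.

\subsection{Measuring accuracy with tuples}

Pick a community with probability proportional to its size, and sample $r$ of its members with replacement. For a \textit{test function} $f:[n]^r\to[-1,1]$, the expected value of $f$ at this sample is
\begin{equation}
T_\cP(z,f)=\sum_{a:\,n_a>0}\frac{n_a}{n}\cdot\frac{1}{n_a^r}\sum_{u\in C_a^r}f(u). \label{eq:T}
\end{equation}
The uniform laws on sets $C$ and $C'$ are within total variation distance $|C\triangle C'|/\max(|C|,|C'|)$. So if $z$ and $z'$ differ at $k$ nodes,
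\begin{equation}
|T_\cP(z,f)-T_\cP(z',f)|\le(4r+2)k/n. \label{eq:lip}
\end{equation}

Let $y\in[q]^n$ be a clustering, with $q\ge 2$ fixed. Let $R_a$ be the distribution of its labels within $C_a$, and $H(y)$ the entropy of their distribution over all nodes. The mutual information between the communities and the clustering is
$$I_\cP(y)=H(y)-\sum_a\frac{n_a}{n}H(R_a).$$
Define $f_y(u)$ as the entropy of the empirical distribution of $y_{u_1},\ldots,y_{u_r}$, divided by $\log q$.

\begin{lem}\label{lem:entropy}
For every $z$ and $y$,
$$0\le H(y)-T_\cP(z,f_y)\log q-I_\cP(y)\le (q-1)/r.$$
\end{lem}
\begin{proof}
If $\hat R$ is the empirical distribution of $r$ draws from $R$, then $H(R)-\E H(\hat R)=\E\,\mathrm{KL}(\hat R\|R)\le\E\chi^2(\hat R\|R)\le(q-1)/r$. Average over the communities.
\end{proof}

Other measures of accuracy have the form \eqref{eq:T} exactly. For example, given centered scores $s_i\in[-1,1]$, the choice $f(u)=s_{u_1}s_{u_2}$ gives their variance between communities. We therefore use the following convention. An \textit{algorithm} is any randomized map from a graph to a list $F$ of at most $\exp(\ell^2)$ test functions. It may be tailored to the kernel and may take any amount of time, but it does not see $z$. Each run uses fresh randomness.

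\section{Twins through splitting}\label{sec:split}

To estimate \eqref{eq:T} we need tuples of nodes that are known to lie in one community. Suppose that a node has a Poisson number of neighbors with mean $\lambda$, and throw them at random into bins $0,1,\ldots,r$. The bins are independent. Each looks like the neighborhood of a node with the same latent variable, thinned by a factor $r+1$. If bins $1,\ldots,r$ hold $k$ nodes in total, the likelihood ratio that undoes their thinning is
$$(r+1)^k\exp(-r^2s),\qquad s=\lambda/(r+1).$$
The value of $s$ is unknown. However, the size of bin $0$ is an independent Poisson variable with mean $s$, and we use it to estimate $\exp(-r^2s)$ with uniformly small bias.

Set
$$k_*=\lceil\ell^{1/4}\rceil,\qquad J=4r^3k_*,\qquad m=\lceil\exp(\ell^{1/2})\rceil .$$
Let $S$ be a sum of $r^2J$ independent random signs, and let $\mathsf{Ch}_j$ be the $j$-th Chebyshev polynomial. Define coefficients $c_j$ and a function $b$ by
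\begin{equation}
\sum_{j=0}^Jc_jx^j=\E\big[\mathsf{Ch}_{|S|}(x)\one\{|S|\le J\}\big],\qquad b(k)=\sum_{j=0}^Jc_j(1-j/J)^k, \label{eq:b}
\end{equation}
with $0^0=1$. The polynomial is the classical approximation of $x^{r^2J}$ by one of lower degree \cite{nr,sv}.

\begin{algorithm}
\begin{algorithmic}
\State \textbf{Input:} a graph $A$.
\State \textbf{Step 1:} Choose $m$ disjoint tuples $u_g=(u_{g1},\ldots,u_{gr})$ of distinct nodes, uniformly at random. Call $u_{g1}$ the parent of tuple $g$.
\State \textbf{Step 2:} For each $g$, put each unchosen neighbor of the parent, independently and uniformly, into one of the bins $0,\ldots,r$. Let $k_0$ be the size of bin $0$ and $k$ the total size of the others.
\State \textbf{Step 3:} If $k>k_*$, leave the tuple alone and set $w_g=0$. Otherwise delete all edges at its $r$ nodes, join $u_{gi}$ to the nodes of bin $i$, and set $w_g=(r+1)^kb(k_0)$.
\State \textbf{Output:} the edited graph $A'$, and the map $\hat T$ that sends $f$ to $m^{-1}\sum_gw_gf(u_g)$, clipped to $[-1,1]$.
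\end{algorithmic}
\caption{The \Split{} procedure}\label{alg:split}
\end{algorithm}

The next theorem says that Algorithm \ref{alg:split} cannot be detected, and that it scores whatever is computed from the edited graph.

\begin{theorem}\label{thm:split}
Let $(z,A)\sim\PP$ and $(A',\hat T)=\Split(A)$.
\begin{enumerate}[i)]
\item By resampling the latent variables of the $mr$ chosen nodes, one can define $z'$ so that the law of $(z',A')$ is within total variation distance $o(1/\ell)$ of $\PP$.
\item For every $\epsilon>0$ there is $\delta=\delta(\epsilon,r,d,p)>0$ with the following property. If $K=n^{o(1)}$ and $\cut{W-W_\cP}\le\delta$, and $F$ is the output of any algorithm on $A'$, then
$$\E\max_{f\in F}|\hat T(f)-T_\cP(z,f)|\le\epsilon+o(1).$$
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:split}.

\medskip
\noindent\textbf{Remark:} An algorithm could search for nodes that look edited and treat them differently. The proof shows that this does not matter. Given $A'$, the tuples are close to an independent sample from all tuples of nodes, with probabilities that the weights $w_g$ correct.

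\section{Accuracy on the observed graph}\label{sec:main}

Theorem \ref{thm:split} concerns the output on $A'$, which can be quite different from the output on $A$. For instance, editing a few nodes can change the order of the eigenvalues of a Laplacian. Algorithm \ref{alg:score} removes this restriction.

\begin{algorithm}
\begin{algorithmic}
\State \textbf{Input:} the observed graph $A_0=A$ and an algorithm.
\State \textbf{Step 1:} For $i=1,\ldots,\ell$, let $(A_i,\hat T_i)=\Split(A_{i-1})$, and let $F_i$ be the output of the algorithm on $A_i$.
\State \textbf{Step 2:} Draw $t$ uniformly from $\{0,\ldots,\ell-1\}$ and set $Y=0$.
\State \textbf{Step 3:} For $i=t,t-1,\ldots,1$, choose $f\in F_i$ maximizing $|\hat T_i(f)-\langle Y,f\rangle|$, and replace $Y$ by $Y+(\hat T_i(f)-\langle Y,f\rangle)f$.
\State \textbf{Output:} the function $Y$.
\end{algorithmic}
\caption{Scoring the output on the observed graph}\label{alg:score}
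\end{algorithm}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $W$ satisfy \eqref{eq:moment} and let $\cP$ be adequate. Let $F_0$ be the output of any algorithm on the observed graph $A$. Then the function $Y$ of Algorithm \ref{alg:score} satisfies
$$\max_{f\in F_0}\big|\langle Y,f\rangle-T_\cP(z,f)\big|\to0\quad\text{in probability}.$$
\end{theorem}

Theorem \ref{thm:main} is proved in Appendix \ref{app:main}. For a method that returns clusterings $y$, we apply it to the test functions $f_y$ and put
$$\hat I(y)=H(y)-\langle Y,f_y\rangle\log q .$$
Lemma \ref{lem:entropy} then gives the following.

\begin{cor}\label{cor:info}
Consider any method that returns polynomially many clusterings $y\in[q]^n$ of the observed graph. For every adequate $\cP$, simultaneously for all these clusterings,
$$-o_P(1)\le\hat I(y)-I_\cP(y)\le\frac{q-1}{r}+o_P(1).$$
\end{cor}

Since $r$ is ours to choose, any fixed precision can be reached. The product $\langle f_y,f_{y'}\rangle$ depends only on the $q\times q$ contingency table of $y$ and $y'$. Apart from the $\ell$ runs of the method, the time needed per clustering is therefore linear in the size of the graph, up to logarithmic factors.

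\medskip
\noindent\textbf{Remark:} The estimate $\hat I$ does not involve $\cP$. Refining a partition can only increase mutual information, so $I_{\mathcal Q}(y)\le\hat I(y)+o_P(1)$ for every partition $\mathcal Q$ with $n^{o(1)}$ cells. Thus $\hat I(y)$ estimates the largest agreement that $y$ has with any ground truth defined from the latent variables. In an SBM this is its agreement with the blocks.

\medskip
In a degree-corrected model the latent variable includes a degree parameter, and $\hat I$ also counts information about that parameter. Conditioning on the observed degree removes this part.

\begin{cor}\label{cor:dc}
Let $z_i=(\sigma_i,\theta_i)$ have a fixed law, with blocks $\sigma_i\in[K]$, $\theta_i\geq 0$ and $\E\theta_i^p<\infty$. Let $W=\min(n,\theta\theta'B_{\sigma\sigma'})$ for a fixed symmetric nonnegative matrix $B$. For every $\epsilon>0$, the empirical conditional mutual information $I(\sigma;y\mid\mathrm{degree})$ of the output of any method can be estimated with expected error at most $\epsilon+o(1)$.
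\end{cor}

The estimate is $\hat I((y,\bar d))-\hat I(\bar d)$, clipped to $[0,\log q]$, where $\bar d$ records the degrees capped at a large constant. The proof is in Appendix \ref{app:rest}.

\section{Data dependent choice of $\tau$ and other measures of accuracy}\label{sec:tau}

Let $y_\tau$ be the output of RSC-$\tau$ with $q$ clusters on the observed graph, for $\tau$ in a grid of polynomial size. Let $\hat\tau$ maximize $\hat I(y_\tau)$. The following is immediate from Corollary \ref{cor:info}.

\begin{cor}\label{cor:tau}
For every kernel satisfying \eqref{eq:moment} and every adequate $\cP$,
$$I_\cP(y_{\hat\tau})\ge\max_\tau I_\cP(y_\tau)-\frac{q-1}{r}-o_P(1).$$
\end{cor}

Nothing here is specific to spectral clustering. In the spirit of universal search \cite{levin}, the candidates may be all programs of at most $c\log n$ bits, each stopped after $n^c$ steps. This gives one polynomial-time method that is as accurate as the best of these programs, up to $(q-1)/r+o_P(1)$, on every kernel. The competitors include programs that contain $O(\log n)$ bits of information about the kernel, such as the parameters of an SBM.

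The oracle of \cite{jy} uses normalized mutual information, and that paper also reports misclassification rates. We now determine which such measures are estimable. Consider SBMs with at most $K$ blocks and fixed parameters. The \textit{table} of a clustering is the $K\times q$ matrix
$$M_{aj}=|\{i\in C_a:y_i=j\}|/n.$$
More generally, a table is any nonnegative $K\times q$ matrix whose entries sum to one. If $M$ has row sums $M_{a+}$ and normalized rows $R_a$, define
$$\nu_M=\sum_{a:\,M_{a+}>0}M_{a+}\,\delta_{R_a}.$$
This measure records the table up to permuting its rows and merging proportional rows.

\begin{definition}
Let $\cM$ be a compact set of tables, and let $\Psi$ be continuous on a neighborhood of $\cM$. We call $\Psi$ \textit{estimable on $\cM$} if for every $\epsilon>0$ there are a neighborhood $\cM'$ of $\cM$ and an estimator $\hat\Psi$ such that, for every such SBM and every clustering method,
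$$P\big(M\in\cM',\ |\hat\Psi-\Psi(M)|>\epsilon\big)\to0.$$
The estimator sees $A$ and $y$, and may run the method on other graphs.
\end{definition}

\begin{theorem}\label{thm:iff}
The function $\Psi$ is estimable on $\cM$ if and only if $\Psi(M)=\Psi(M')$ for all $M,M'\in\cM$ with $\nu_M=\nu_{M'}$. In that case it is estimable in polynomial time from $\ell$ runs of the method, simultaneously for polynomially many clusterings.
\end{theorem}

The proof is in Appendix \ref{app:rest}. When the $K$ blocks have equal sizes, as in the simulations of \cite{jy}, $\nu_M$ determines $M$ up to the order of its rows. The same holds for unequal sizes if the rows are nonzero and no two are proportional. In both cases the misclassification rate and the normalized mutual information are estimable, so the corresponding oracles can be matched.

\section{Discussion}\label{sec:discuss}

In a sparse network, scoring a clustering turns out to be easier than learning the model or recovering the communities. In particular, a criterion for choosing $\tau$ does not have to commit to a block model, as \textit{DKest} does.

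The results are asymptotic, and the convergence is slow. The weights take both signs and are large, and we have made no attempt to optimize them. We do not claim that the procedure competes with \textit{DKest} on a network of a thousand nodes. Designing weights of small variance for $r=2$ is the natural first step towards a practical version.

Two assumptions are used throughout. Edges are independent given the latent variables, which makes the bins independent. The average degree is bounded, which lets a thinned neighborhood pass for an ordinary one. We leave open whether an equally general result holds for dense graphs, or for sparse graphs with many triangles.

\appendix

\section{Analysis of the \Split{} procedure}\label{app:split}

In this appendix $c>0$ denotes a constant depending only on $r,d,p$, and $n$ is large. The absolute values of the coefficients of $\mathsf{Ch}_j$ sum to at most $3^j$, by the three-term recurrence. Hence
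$$|w_g|\le\Gamma:=(r+1)^{k_*}3^J=\exp(O(\ell^{1/4})).$$

Let $U$ be a uniformly random set of $N=\lceil n^{1/4}\rceil$ nodes. We may suppose that the tuples are chosen uniformly within $U$. Let $A^\circ$ be $A$ with the edges inside $U$ removed. Since
\begin{equation}
P(A\ne A^\circ)\le N^2d/n=O(n^{-1/2}), \label{eq:circ}
\end{equation}
we may also suppose that \Split{} is applied to $A^\circ$.

Let $\cF$ be generated by $U$, the latent variables outside $U$, and the edges with both ends outside $U$. For $x\in\cX$ and $j\notin U$ put
$$v_j=W(x,z_j)/n,\qquad\lambda=\sum_jv_j,\qquad\beta=\sum_jv_j^2 .$$
If $x\sim\pi$, then \eqref{eq:moment} and $v_j^2\le v_j^p$ give
\begin{equation}
\E\lambda\le d,\qquad\E\beta\le d^pn^{1-p}. \label{eq:lb}
\end{equation}
Let $P_x$ be the law of a random set that contains each $j\notin U$ independently with probability $v_j$. Let $\bar P$ be the average of $P_x$ under $\pi$, and $\bar P_a$ its average under $\pi(\cdot\mid\cX_a)$.

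Write $\omega_u$ for the neighborhood of $u\in U$ in $A^\circ$. Given $\cF$, the pairs $(z_u,\omega_u)$ are independent with law $\pi(dx)P_x(\omega)$. \Split{} acts on the tuples independently. Given $\cF$, let $G$ be the law of the $r$ neighborhoods of one tuple after the edit. Let $\bar w(\omega)$ be the conditional mean of its weight given that these neighborhoods are $\omega=(\omega_1,\ldots,\omega_r)$.

\subsection{The law of one tuple}

We first show that an edited tuple does not look too unusual.

\begin{lem}\label{lem:dom}
Let $\rho$ be the density of $\min(G,\,n^{1/8}\bar P^{\otimes r})$ with respect to $\bar P^{\otimes r}$, and let $\epsilon_0=1-\int\rho\,d\bar P^{\otimes r}$. Then $\E\epsilon_0\le\exp(-c\ell^{2/3})$.
\end{lem}
\begin{proof}
The outcomes in which the tuple is left alone contribute a measure that is at most $\bar P^{\otimes r}$. Consider the other outcomes, for which $k\le k_*$. Let $x$ be the latent variable of the parent, and put $\Lambda=\ell^{2/3}$, $h=e^\Lambda$ and $Q=n^{1/(10r)}$. We discard four kinds of outcome.
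\begin{enumerate}[1.]
\item Those with $\beta>1/4$. By \eqref{eq:lb} they have probability at most $4d^pn^{1-p}$.
\item Those with $\lambda>\Lambda$. Here $k$ is a sum of independent Bernoulli variables with mean at least $\Lambda/2$, so $k\le k_*$ has probability at most $e^{-\Lambda/16}$.
\item Those in which the parent has a neighbor $j$ with $W(x,z_j)>h$. They have probability at most $\E[W\one\{W>h\}]\le d^ph^{1-p}$.
\item Those not yet discarded in which $P_x(\omega_i)>Q\bar P(\omega_i)$ for some $i$. For a fixed set $\omega_i$, this inequality holds on a set of $x$ of measure at most $1/Q$, by Markov's inequality. For each $x$, the probability that bin $i$ equals $\omega_i$ and case 3 does not occur is at most $(h/n)^{|\omega_i|}$. Summing over $i$ and over $|\omega_i|\le k_*$ gives at most $re\,h^{k_*}/Q=n^{o(1)}/Q$.
\end{enumerate}
The total probability discarded is at most $\exp(-c\ell^{2/3})$. In a remaining outcome every $v_j\le1/2$, so $1-v_j\ge e^{-2v_j}$. The sets $\omega_i$ are disjoint and consist of neighbors of the parent. Given $x$, their probability is therefore at most
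$$\prod_i\prod_{j\in\omega_i}v_j\le e^{2r\Lambda}\prod_iP_x(\omega_i)\le e^{2r\Lambda}Q^r\prod_i\bar P(\omega_i).$$
As $1+e^{2r\Lambda}Q^r\le n^{1/8}$, the retained part of $G$ is at most $n^{1/8}\bar P^{\otimes r}$.
\end{proof}

Next, the weights turn $G$ into the law of $r$ full neighborhoods with a common latent variable.

\begin{lem}\label{lem:weight}
$\E\big\|\bar wG-\int P_x^{\otimes r}\,d\pi(x)\big\|_1\to0$.
\end{lem}
\begin{proof}
The identity $(\cos\phi)^{r^2J}=\E\cos(S\phi)$ and Hoeffding's inequality show that the polynomial in \eqref{eq:b} differs from $x^{r^2J}$ on $[-1,1]$ by at most $2e^{-J/(2r^2)}=2e^{-2rk_*}$. If $k_0$ is Poisson with mean $s$, then $\E(1-j/J)^{k_0}=e^{-sj/J}$. Evaluating the polynomial at $e^{-s/J}$ gives
\begin{equation}
|\E b(k_0)-e^{-r^2s}|\le2e^{-2rk_*}\quad\text{for all }s\ge0. \label{eq:bias}
\end{equation}

Now fix $\cF$ and the latent variable $x$ of the parent. Let $\tilde P_x$ be the law of the multiset with independent Poisson$(v_j)$ multiplicities, so that $\|P_x-\tilde P_x\|_1\le2\beta$. Replacing $P_x$ by $\tilde P_x$ changes the two measures in question by at most $2\Gamma\beta$ and $2r\beta$.

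After this replacement the bins are independent, and $k_0$ is Poisson with mean $s=\lambda/(r+1)$. The law of bins $1,\ldots,r$ has density $(r+1)^{-k}e^{r^2s}$ with respect to $\tilde P_x^{\otimes r}$. If $\E b(k_0)$ were equal to $e^{-r^2s}$, the weighted law would be exactly $\tilde P_x^{\otimes r}$ restricted to $\{k\le k_*\}$. By \eqref{eq:bias}, the actual weighted law is within $2(r+1)^{k_*}e^{-2rk_*}\le2e^{-k_*}$ of this. The restriction costs at most $r\lambda/k_*$, by Markov's inequality. Average over $x$ and $\cF$, and use \eqref{eq:lb}.
\end{proof}

Finally, sharing a latent variable is almost the same as sharing a cell.

\begin{lem}\label{lem:cut}
For every $\epsilon>0$ there is $\delta=\delta(\epsilon,r,d,p)>0$ such that $\cut{W-W_\cP}\le\delta$ implies
$$\E\Big\|\int P_x^{\otimes r}\,d\pi(x)-\sum_a\pi_a\bar P_a^{\otimes r}\Big\|_1\le\epsilon+o(1).$$
\end{lem}
\begin{proof}
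Let $\gamma$ be a law of $x=(x_1,\ldots,x_r)$ with all marginals equal to $\pi$. For a kernel $V$, form an array of entries that are conditionally independent Bernoulli$(V(x_i,z_j)/n)$ variables, for $i\le r$ and $j\notin U$. Let $\mu_{\gamma,V}$ be the joint law of this array and $(z_j)_{j\notin U}$, with $x\sim\gamma$ integrated out.

The quantity in the lemma is $\|\mu_{\gamma_1,W}-\mu_{\gamma_2,W}\|_1$. Here $\gamma_1$ makes the $x_i$ equal, and $\gamma_2$ draws them independently from a common random cell. Since $\mu_{\gamma_1,W_\cP}=\mu_{\gamma_2,W_\cP}$, it suffices to bound $\|\mu_{\gamma,W}-\mu_{\gamma,W_\cP}\|_1$ for every $\gamma$.

Put $\Delta=W_\cP-W$ and $V=W+s\Delta$ for $s\in[0,1]$. Then $0\le V\le n$, $\|V\|_{L^p}\le d$ and $\|\Delta\|_{L^p}\le2d$. The derivative of $\mu_{\gamma,V}$ in $s$ is a sum of at most $rn$ terms, one for each entry $(i,j)$. The norm of that term is $2/n$ times
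\begin{equation}
\E_z\sum_\xi\Big|\int\Delta(x_i,z_j)\,\Phi(\xi\mid x,z)\,d\gamma(x)\Big|, \label{eq:deriv}
\end{equation}
where $\xi$ ranges over the values of all other entries and $\Phi$ is their conditional probability.

Fix $h>0$. Call $(\xi,x,z)$ \textit{tame} if $\xi$ has no one in column $j$, and all its ones are at positions where $V\le h$. The probability of not being tame is at most $rd/n+rd^ph^{1-p}$. By H\"older's inequality, these cases contribute at most $2d(rd^ph^{1-p})^{1-1/p}+o(1)$ to \eqref{eq:deriv}.

In the tame case, column $j$ contributes the factor $\prod_{i'\ne i}(1-V(x_{i'},z_j)/n)$ to $\Phi$. Replacing this factor by one costs at most $2d(rd/n)^{1-1/p}$, again by H\"older's inequality. What remains of $\Phi\one\{\text{tame}\}$ does not depend on $z_j$, and is at most $(h/n)^{|\xi|}$, where $|\xi|$ is the number of ones. For any $g$ with $|g|\le1$, conditioning on $x_i$ shows that
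$$\E_{z_j}\Big|\int\Delta(x_i,z_j)g(x)\,d\gamma(x)\Big|\le\cut{\Delta}.$$
Also $\sum_\xi(h/n)^{|\xi|}\le e^{rh}$. Integrating over $s$, we obtain
$$\|\mu_{\gamma,W}-\mu_{\gamma,W_\cP}\|_1\le2r\Big(e^{rh}\delta+2d(rd^ph^{1-p})^{1-1/p}\Big)+o(1).$$
Choose $h$ large and then $\delta$ small.
\end{proof}

\subsection{From the set $U$ to the whole graph}

Let $U^{(r)}$ be the set of tuples of $r$ distinct nodes of $U$. For a tuple $u$ we write $z_u$ and $\omega_u$ for the corresponding tuples, and $\omega_U$ denotes all the neighborhoods in $U$. The next lemma involves no splitting, and also holds for $r=1$.

\begin{lem}\label{lem:sample}
Let $X$ be a non-random function on $\cX^r$ with $|X|\le n^{o(1)}$. Let $F$ be the output of an algorithm on $A$, or on $A^\circ$. Then
$$\E\max_{f\in F}\Big|n^{-r}\sum_{u\in[n]^r}X(z_u)f(u)-N^{-r}\sum_{u\in U^{(r)}}\E[X(z_u)\mid\cF,\omega_U]\,f(u)\Big|\to0 .$$
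\end{lem}
\begin{proof}
By \eqref{eq:circ}, we may switch between the inputs $A$ and $A^\circ$ at a cost of $n^{-1/2+o(1)}$. We compare both sums with $\Sigma(f)=N^{-r}\sum_{u\in U^{(r)}}X(z_u)f(u)$.

First take the input $A$ and condition on $(z,A,F)$. Except with probability $N^2/n$, the set $U$ can be coupled to equal $N$ independent uniform nodes. As a function of these nodes, $\Sigma(f)$ has mean within $n^{o(1)}/N$ of the first sum. Changing one node changes it by at most $n^{o(1)}/N$. The bounded differences inequality bounds the expected maximal deviation over $F$ by $n^{o(1)}\ell/\sqrt N$, which tends to zero.

Next take the input $A^\circ$, which is a function of $(\cF,\omega_U)$, and condition on $(\cF,\omega_U,F)$. The latent variables in $U$ are then independent, and the mean of $\Sigma(f)$ is the second sum. The same inequality applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:split}}

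Condition on $\cF$. Let $\PP_1$ be the joint law of the neighborhoods of $U$ after the edit, the tuples and the weights. We compare it with a law $\PP_2$ in which the graph is drawn first and the tuples afterwards.

Under $\PP_2$, the neighborhoods $\omega_u$, $u\in U$, are independent with law $\bar P$. With $\rho$ from Lemma \ref{lem:dom}, put
$$Z=N^{-r}\sum_{u\in U^{(r)}}\rho(\omega_u).$$
The $m$ tuples are drawn independently, with probabilities $\rho(\omega_u)/(N^rZ)$. Each weight is drawn from its conditional law under \Split{} given the neighborhoods of its tuple. If $Z=0$, take arbitrary tuples with weight zero.

We have $\int\rho^2d\bar P^{\otimes r}\le n^{1/8}$, and at most $r^2N^{2r-1}$ pairs of tuples intersect. So $\mathrm{Var}(Z)\le r^2n^{1/8}/N$, and
\begin{equation}
\E_2|Z-1|\le\epsilon_0+O(n^{-1/16}). \label{eq:Z}
\end{equation}
When $Z\ge1/2$, two of the $m$ tuples intersect with probability at most $2m^2r^2n^{1/8}/N$. Under $\PP_1$, each choice of disjoint tuples has probability at least $N^{-mr}$, and $G\ge\rho\bar P^{\otimes r}$. Hence $\PP_1\ge Z^m\PP_2$ on outcomes with disjoint tuples. Since $1-Z^m\le m|Z-1|$,
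$$d_{TV}(\PP_1,\PP_2)\le(m+2)\,\E_2|Z-1|+2m^2r^2n^{1/8}/N.$$
By Lemma \ref{lem:dom} and the choice of $m$, the average of this over $\cF$ is $o(1/\ell)$.

Under both laws, attach to the nodes of $U$ independent latent variables $z'_u$ with the posterior laws $\pi(dx)P_x(\omega_u)/\bar P(\omega_u)$, using $\pi$ if the denominator vanishes. This does not increase the distance. Under $\PP_1$, the original latent variables of the unchosen nodes already have this conditional law, so we keep them. Under $\PP_2$, the triple $(U,z',A')$ has exactly the law of $(U,z,A^\circ)$. Together with \eqref{eq:circ}, this proves i).

For ii), the error is bounded, so we may work under $\PP_2$. By \eqref{eq:lip} we may replace $z$ by $z'$. Clipping can only reduce the error. Given $(\cF,\omega_U,F)$, the pairs $(u_g,w_g)$ are independent and identically distributed. By Hoeffding's inequality, the expected maximal deviation of $m^{-1}\sum_gw_gf(u_g)$ from its conditional mean is $O(\Gamma\ell/\sqrt m)=o(1)$. That mean is
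$$Z^{-1}N^{-r}\sum_{u\in U^{(r)}}\rho(\omega_u)\bar w(\omega_u)f(u).$$
Dropping the factor $Z^{-1}$ changes it by at most $\Gamma|Z-1|$, whose expectation tends to zero by \eqref{eq:Z}.

Let $\kappa$ be the density of $\sum_a\pi_a\bar P_a^{\otimes r}$ with respect to $\bar P^{\otimes r}$. Replacing $\rho\bar w$ by $\kappa$ changes the expression by at most $N^{-r}\sum_u|\rho\bar w-\kappa|(\omega_u)$, for all $f$ at once. By Lemmas \ref{lem:dom}, \ref{lem:weight} and \ref{lem:cut}, the expectation of this is at most
$$\Gamma\,\E\epsilon_0+\E\Big\|\bar wG-\sum_a\pi_a\bar P_a^{\otimes r}\Big\|_1\le\epsilon+o(1).$$

It remains to identify $N^{-r}\sum_u\kappa(\omega_u)f(u)$. By Bayes' rule,
$$\kappa(\omega_u)=\E[X(z'_u)\mid\cF,\omega_U],\qquad X=\sum_{a:\,\pi_a>0}\pi_a^{1-r}\one_{\cX_a^r}.$$
Remove from $X$ the cells with $\pi_a<1/(K\ell)$. They have total mass at most $1/\ell$, so this changes $\kappa$ by at most $1/\ell$ in $L^1$. Now $|X|\le(K\ell)^{r-1}=n^{o(1)}$. By Lemma \ref{lem:sample}, our expression is within $o_P(1)$ of
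$$\sum_{a:\,\pi_a\ge1/(K\ell)}\pi_a\Big(\frac{n_a}{n\pi_a}\Big)^r\frac{1}{n_a^r}\sum_{u\in C_a^r}f(u),$$
uniformly over $F$, with the communities defined by $z'$. By Chebyshev's inequality and a union bound, $n_a/(n\pi_a)\to1$ in probability, uniformly over these cells. The removed cells contain $o_P(n)$ nodes. So the last display equals $T_\cP(z',f)+o_P(1)$, uniformly in $f$. This proves ii). \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $z^0=z$, and at each step of Algorithm \ref{alg:score} update the latent variables as in Theorem \ref{thm:split}. Then $(z^i,A_i)$ is a time-homogeneous Markov chain. By part i) of that theorem, the law of $(z^i,A_i)$ is within $o(1)$ of $\PP$, uniformly for $i\le\ell$. Also, $z^i$ differs from $z$ in at most $\ell mr=o(n)$ places.

For $0\le i\le j\le\ell$, let $Y_{i,j}$ be the result of starting from zero and applying the update of Step 3 with the indices $j,j-1,\ldots,i+1$. Define
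$$e_{i,j}=\min\Big\{1,\ \max_{f\in F_i}|\langle Y_{i,j},f\rangle-T_\cP(z^i,f)|\Big\}.$$
The output of the algorithm is $Y_{0,t}$, so it suffices to show that $\E e_{0,t}^2\to0$. The variable $e_{i,j}$ is generated from $(z^i,A_i)$ by the same randomized rule that generates $e_{0,j-i}$ from $(z^0,A_0)$. Therefore
\begin{equation}
\E e_{0,t}^2=\frac1\ell\sum_{i=1}^\ell\E e_{0,\ell-i}^2=\frac1\ell\sum_{i=1}^\ell\E e_{i,\ell}^2+o(1). \label{eq:stationary}
\end{equation}
The right side involves a single backward pass, and only graphs whose outputs can be scored.

Fix $\epsilon>0$. By \eqref{eq:fk} there is a partition $\cP'$, with a number of cells $K'$ bounded in $n$, to which part ii) of Theorem \ref{thm:split} applies with this $\epsilon$. Let $C'_a$ and $n'_a$ be its communities and their sizes under $z$, and put
$$X=\sum_{a:\,n'_a\ge\epsilon n/K'}(n'_a/n)^{1-r}\,\one_{(C'_a)^r}.$$
Then $\|X\|\le C_\epsilon$ for a constant that does not depend on $n$. For every test function, $|\langle X,f\rangle|\le1$ and $|\langle X,f\rangle-T_{\cP'}(z,f)|\le\epsilon$. For $1\le i\le\ell$ set
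$$\eta_i=\max_{f\in F_i}|\hat T_i(f)-\langle X,f\rangle|,\qquad\eta'_i=\max_{f\in F_i}|\hat T_i(f)-T_\cP(z^i,f)| .$$
Both are at most $2$. Apply Theorem \ref{thm:split} at step $i$, once with $\cP'$ and once with $\cP$, and use \eqref{eq:lip}. Uniformly in $i$, this gives
\begin{equation}
\E\eta_i^2\le4\epsilon+o(1),\qquad\E(\eta_i')^2\le2\epsilon+o(1). \label{eq:eta}
\end{equation}

Consider the update with index $i$ in the pass that starts from $\ell$. Let $f$ be the chosen function and $g_i=\hat T_i(f)-\langle Y_{i,\ell},f\rangle$. Then $Y_{i-1,\ell}=Y_{i,\ell}+g_if$, and $\langle X-Y_{i,\ell},f\rangle$ is within $\eta_i$ of $g_i$. Since $\|f\|\le1$,
\begin{align*}
\|X-Y_{i-1,\ell}\|^2&\le\|X-Y_{i,\ell}\|^2-g_i^2+2|g_i|\eta_i\\
&\le\|X-Y_{i,\ell}\|^2-g_i^2/2+2\eta_i^2 .
\end{align*}
Summing over $i$, with $Y_{\ell,\ell}=0$, gives $\sum_ig_i^2\le2C_\epsilon^2+4\sum_i\eta_i^2$. The choice of $f$ maximizes the residual over $F_i$, so $e_{i,\ell}\le|g_i|+\eta'_i$. With \eqref{eq:stationary} and \eqref{eq:eta}, we conclude that
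$$\E e_{0,t}^2\le4C_\epsilon^2/\ell+36\epsilon+o(1).$$
Let $n\to\infty$ and then $\epsilon\to0$. \qed

\section{Proofs of the remaining results}\label{app:rest}

\subsection{Proof of Corollary \ref{cor:dc}}

Divide the range of $\theta$ into finitely many intervals, and let $\tilde\sigma_i$ record the block and the interval of node $i$. Let these partitions be refined arbitrarily slowly with $n$, so that they generate the Borel sets in the limit. Then $\|W-W_\cP\|_{L^1}\to0$, so they are adequate.

Let $\bar d_i$ be the degree of $i$, capped at a constant $k$. By Corollary \ref{cor:info}, for large $r$ the proposed estimate is within $\epsilon/2+o_P(1)$ of
$$I(\tilde\sigma;(y,\bar d))-I(\tilde\sigma;\bar d)=I(\tilde\sigma;y\mid\bar d).$$
The nodes of degree at least $k$ contribute at most $(d/k)\log q$ in expectation to this quantity, and likewise to $I(\sigma;y\mid\mathrm{degree})$. This is below $\epsilon/2$ for large $k$. By the chain rule, it remains to show that among the nodes of block $a$ and degree $j<k$, the interval is asymptotically independent of $y$. It is enough to do so for fixed intervals, since the refinement can be as slow as we wish.

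Use the notation of Appendix \ref{app:split}, and put $\lambda_a=\E[\theta_1B_{a\sigma_1}]$. Let $x=(a,\theta)$. By \eqref{eq:lb} and the law of large numbers, $P_x$ is within $o(1)$ in average total variation of the following law. Take a Poisson$(\theta\lambda_a)$ number of independent nodes $i\notin U$, each with probability proportional to $\theta_iB_{a\sigma_i}$. These probabilities do not involve $\theta$. So under this law, the conditional distribution of $\theta$ given $a$ and a neighborhood of size $j$ is a fixed distribution $\psi_{a,j}$.

For an interval $\Theta$ and a label $l$, apply Lemma \ref{lem:sample} with $r=1$ and
$$X(\sigma,\theta)=\one\{\sigma=a\}\big(\one\{\theta\in\Theta\}-\psi_{a,j}(\Theta)\big),\qquad f(u)=\one\{\bar d_u=j,\ y_u=l\}.$$
On neighborhoods of size $j$, the conditional expectation in that lemma tends to zero in $L^1$. Hence $n^{-1}\sum_uX(z_u)f(u)\to0$ in probability, which is the required independence. \qed

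\subsection{Proof of Theorem \ref{thm:iff}}

Suppose that on $\cM$ the function $\Psi$ depends only on $\nu_M$. The map $M\mapsto\nu_M$ is weakly continuous and $\cM$ is compact, so $\Psi$ is a continuous function of $\nu_M$. Probability measures on the simplex are determined by their moments. By the Stone--Weierstrass theorem, $\Psi$ is within $\epsilon/3$ on $\cM$ of a polynomial in finitely many moments of $\nu_M$. By continuity it is within $\epsilon/2$ on a neighborhood of $\cM$.

Take $r\geq 2$ at least as large as the orders of these moments. The moment $\int R(l_1)\cdots R(l_j)\,d\nu_M(R)$ equals $T_\cP(z,f)$ for
$$f(u)=\one\{y_{u_1}=l_1,\ldots,y_{u_j}=l_j\}.$$
Theorem \ref{thm:main} estimates all these moments, for all the clusterings at once. Substituting the estimates into the polynomial gives $\hat\Psi$.

Conversely, suppose that $M,M'\in\cM$ have $|\Psi(M)-\Psi(M')|=4\epsilon>0$ and
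$$\nu_M=\nu_{M'}=\sum_{j=1}^k\alpha_j\delta_{R^j},$$
with distinct $R^j$ and positive $\alpha_j$. Consider the SBM with proportions $\alpha_j$, no edges between blocks, and expected degree asymptotic to $j\Lambda$ in block $j$. For a large constant $\Lambda$, with probability tending to one, each block has a giant component that misses an arbitrarily small fraction of the block. Ordering these components by average degree identifies their blocks. Let the method label the nodes of the $j$-th giant component by independent draws from $R^j$, and the other nodes arbitrarily.

Now subdivide block $j$ according to the rows of $M$ that are proportional to $R^j$, giving all the parts the same connection probabilities. Do the same with $M'$. This produces two SBMs with at most $K$ blocks and the same law of $(A,y)$. For large $\Lambda$, their tables are as close as we wish to $M$ and $M'$ respectively, with probability tending to one. Any estimator has the same law in the two models, so it cannot be within $\epsilon$ of $\Psi$ in both. \qed

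\end{document}
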